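\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\cs}{c_\star}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\vnorm}[1]{\|#1\|_{\V}}

\begin{document}

\begin{center}
{\bf\LARGE On the minimax regret of online linear optimization:\\[4pt] a continuous-time limit with vanishing error}
\end{center}
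\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the minimax regret of online linear optimization up to an additive error that tends to zero. For every compact convex decision set and every compact symmetric set of gains in $\R^d$, the regret after $T$ rounds equals $\cs\sqrt T+O(T^{-1/2}\log^2T)$, where $\cs$ is the value of a Brownian control problem. This covers prediction with any number of experts. The remainder is optimal up to logarithmic factors, whereas the general bounds known so far grow with $T$. The upper bound is attained by an explicit algorithm, and its relative error $(\log(T+1)+2)/T$ depends neither on the dimension nor on the two sets. The lower bound is attained by an adversary that uses random signs. Hence the minimax regret and the sequential Rademacher complexity, which symmetrization identifies only up to a factor of two, differ by $o(1)$.
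\end{abstract}

\section{Introduction}

Online linear optimization is the basic model of adversarial sequential decision making. It contains prediction with expert advice, and online convex optimization reduces to it. The order of its minimax regret is well understood~\cite{AABR09,SST11,RST15}. The regret itself is known only for a few special games, such as two experts~\cite{Cov65} and the Euclidean ball~\cite{ABRT08}. The main route to sharper information is a passage to continuous time, which replaces the game by a partial differential equation (PDE). This route has produced the leading constant for four and five experts~\cite{DK20,BEZ20,CD26a}. In this paper, we ask how much is lost in the passage.

To fix ideas, let $\K\subset\R^d$ be a compact convex set of decisions, and let $\V=-\V\subset\R^d$ be a compact set of gains. In round $t$, the learner chooses $p_t\in\K$, after which the adversary chooses $v_t\in\V$. Writing $g(x):=\max_{p\in\K}\ip{p}{x}$, the regret after $T$ rounds from an initial state $x$ is
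\begin{align}
g\Big(x+\sum_{t=1}^Tv_t\Big)-\sum_{t=1}^T\ip{p_t}{v_t}.\label{eq:regret}
\end{align}
Its minimax value $R_T(x)$ solves the Bellman recursion
\begin{align}
R_0=g,\qquad R_{n+1}(x)=\min_{p\in\K}\max_{v\in\V}\big\{R_n(x+v)-\ip{p}{v}\big\},\label{eq:bellman}
\end{align}
and the \emph{minimax regret} is $R_T:=R_T(0)$. The continuous-time counterpart is
\begin{align}
U(s,x):=\sup_{(v_t)}\E\Big[g\Big(x+\int_0^sv_t\,dB_t\Big)\Big],\qquad \cs:=U(1,0),\label{eq:U}
\end{align}
where $B$ is a scalar Brownian motion, and the supremum is over progressively measurable $\V$-valued processes. The function $U$ solves the equation $\partial_sU=\frac12\max_{v\in\V}v^\top\nabla^2U\,v$ in the viscosity sense, and $U(T,0)=\cs\sqrt T$.

The usual way to compare $R_T$ with $U$ is to insert $U$ into the recursion~\eqref{eq:bellman} and add up the Taylor remainders. This meets two obstacles. The PDE is degenerate and fully non-linear, so the derivatives in the remainder need not exist, and smoothing $U$ costs a power of $T$. Moreover, even when $U$ is smooth, its third derivatives scale as $1/s$, and the remainders add up to $\log T$. Indeed, the last round alone has a worst-case remainder of order one. This leads to the following question.
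\begin{quote}
Does the continuous-time limit determine the minimax regret up to an error that vanishes as the horizon grows?
\end{quote}
We prove that it does, for every game of the form above, and with no regularity assumption on $U$.
\begin{itemize}
\item We give an algorithm whose regret is at most $\cs\sqrt T+\cs(\log(T+1)+2)/\sqrt T$, in every dimension and at every horizon. It plays a weighted average of $\nabla U$ over a short window of times.
\item We construct an adversary that multiplies each gain by an independent random sign, and forces regret at least $\cs\sqrt T-C\cs(d^3+\log T)\log T/\sqrt T$. Both bounds extend to arbitrary initial states.
\item We deduce that the minimax regret and the sequential Rademacher complexity differ by $O(T^{-1/2}\log^2T)$. We also show that the exponent $-1/2$ in the two bounds cannot be improved, and that the lower bound must depend polynomially on $d$.
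\end{itemize}

After fixing notation and reviewing the literature, we set up the problem in Section~\ref{sec:setup}. Sections~\ref{sec:upper} and~\ref{sec:lower} treat the learner and the adversary, respectively. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} lists the questions that remain open.

\paragraph{Notation.} The symbols $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line. Logarithms are natural, and $a_+:=\max(a,0)$. The operators $\nabla$ and $\nabla^2$ act on the space variable, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. For a real random variable $\xi$, we write $\|\xi\|_2:=(\E\xi^2)^{1/2}$. The variables $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. Finally, $\tau:=\inf\{t:|B_t|=1\}$. We use the classical facts that $B_\tau$ is a uniform sign independent of $\tau$, and that
\begin{align}
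\E\tau=1,\qquad\mathrm{Var}(\tau)=\tfrac23,\qquad\E e^{a\tau}=1/\cos\sqrt{2a}\quad\text{for }0\le a<\pi^2/8.\label{eq:tau}
\end{align}

\subsection{Related work}

Our results concern online learning, and their proofs draw on the numerical analysis of stochastic control. We review both.

\paragraph{Prediction with expert advice and its PDE:} Cover~\cite{Cov65} solved the game with two experts, and Cesa-Bianchi et al.~\cite{CFH97} found the leading term when the number of experts also diverges. Gravin, Peres and Sivan~\cite{GPS16} solved the three-expert game with a geometric horizon. Abbasi-Yadkori, Bartlett and Gabillon~\cite{ABG17} treated three experts at a fixed horizon, with an additive error $O(\log^2T)$. Drenska and Kohn~\cite{DK20} proved convergence to the PDE for any number of experts, and Kobzar, Kohn and Wang~\cite{KKW20} converted smooth sub- and supersolutions into regret bounds with logarithmic errors. The PDE has been solved for four experts~\cite{BEZ20} and for five~\cite{BEK26,CD26a}. With six or more experts, no fixed rank-based direction is optimal at all states~\cite{CD26b}. We do not solve the PDE; we show how accurately its solution describes the discrete game.

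\paragraph{General games and sequential complexities:} Minimax duality and symmetrization place $R_T$ between the sequential Rademacher complexity and twice that quantity~\cite{AABR09,RST15}. Mirror descent and follow-the-regularized-leader are near-optimal for general symmetric convex sets, up to logarithmic or constant factors~\cite{SST11,GSJ24}. For finite classes, Rokhlin~\cite{Rok17} identified the limit of the normalized sequential Rademacher complexity through a non-linear heat equation.

\paragraph{Time discretization in stochastic control:} Error bounds for non-smooth value functions usually rest on Krylov's mollification method~\cite{Kry99,BJ07}. For schemes driven by random signs, it gives order $1/4$ in the step size~\cite{JPR19,Kry20}, which is an additive error $O(T^{1/4})$ in our normalization. Under a non-degeneracy assumption, Song~\cite{Son26} recently obtained the rate $n^{-1/2}\log n$ in Peng's central limit theorem, which corresponds to an additive error $O(\log T)$. To our knowledge, no vanishing bound was known for a general game, or for a general number of experts. The extra structure that we exploit is the convexity and homogeneity of $g$.

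Several of our tools have precedents. Skorokhod embedding is a standard way to analyze binomial schemes~\cite{LR00,Wal03}. Smoothing a discrete value function to obtain a continuous-time supersolution is due to Krylov~\cite{Kry99}. Mou and Zhu~\cite{MZ24} expand a diffusion generator to arbitrary order in signed combinations of transition operators, and control the remainder on functions that obey an inverse inequality. Lemma~\ref{lem:division} combines the same two ingredients, with a pointwise inverse inequality that preserves positivity. Convolution quotients are also used to transfer Bellman inequalities in a recent preprint on sequential experiment design~\cite{Pre26}.

\section{Problem setup}\label{sec:setup}

We work under the following assumption throughout.
\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{(Sym)}\quad The set $\K$ is non-empty, compact and convex. The set $\V$ is compact, satisfies $\V=-\V$, and spans $\R^d$.}}
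\end{center}
The spanning condition is harmless, since projecting $\K$ onto the span of $\V$ does not change the regret $R_T$. We write $\vnorm{\cdot}$ for the norm whose unit ball is the convex hull of $\V$.

A \emph{sign strategy} of length $j$ from $x$ is a random vector $Y=x+\sum_{t=1}^j\varepsilon_tv_t$, where each $v_t\in\V$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. For a continuous function $f$, define
\begin{align*}
\Sop f(x):=\max_{v\in\V}\tfrac12\big\{f(x+v)+f(x-v)\big\}.
\end{align*}
By backward induction, $\Sop^jf(x)$ is the maximum of $\E f(Y)$ over sign strategies of length $j$ from $x$. The \emph{sequential Rademacher complexity} is $\Rad_T(x):=\Sop^Tg(x)$, with $\Rad_T:=\Rad_T(0)$. Every learner has zero expected gain against a sign strategy, so that
\begin{align}
\Rad_T(x)\le R_T(x).\label{eq:rad-le-regret}
\end{align}

For the continuous-time problem, we use the dynamic programming principle~\cite[Chapter~3]{Kry80}:
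\begin{align}
U(s+t,x)=\sup_{(v_r)}\E\Big[U\Big(s,\,x+\int_0^tv_r\,dB_r\Big)\Big]\qquad\text{for all }s,t\ge0.\label{eq:dpp}
\end{align}
The generator of the constant control $v$ is $\Lop_v:=-\partial_s+\frac12v^\top\nabla^2v$. The next result gathers the elementary properties of $U$.

\begin{proposition}\label{prop:basic}
The following statements hold for all $x,z\in\R^d$.
\begin{itemize}
\item[(a)] The function $U(s,\cdot)$ is convex, $U(0,\cdot)=g$, and $U(s,x+z)\le U(s,x)+g(z)$. Moreover, $U(s,x)=\sqrt s\,U(1,x/\sqrt s)$ for $s>0$.
\item[(b)] The map $r\mapsto U(r^2,x)$ is convex on $\R$, and $0\le U(s',x)-U(s,x)\le\cs(\sqrt{s'}-\sqrt s)$ for $s'\ge s$.
\item[(c)] Every $v\in\V$ satisfies $g(v)+g(-v)\le\omega$, where $\omega:=\sqrt{2\pi}\,\cs$.
\item[(d)] The gradient $\nabla U$ exists, is continuous, and lies in $\K$ on $(0,\infty)\times\R^d$. The derivative of $y\mapsto U(1,yx)$ is Lipschitz with constant $\cs\vnorm{x}^2$.
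\item[(e)] There are smooth functions $U_\delta$ on $[0,\infty)\times\R^d$ with $\nabla U_\delta\in\K$ and $\Lop_vU_\delta\le0$ for all $v\in\V$. As $\delta\to0$, we have $U_\delta\to U$ uniformly, and $\nabla U_\delta\to\nabla U$ pointwise on $(0,\infty)\times\R^d$.
\end{itemize}
\end{proposition}
\noindent The proof is given in Appendix~\ref{app:basic}. Two examples show the scope of the model.

\begin{example}[Prediction with expert advice]\label{ex:experts}
Let $\K$ be the probability simplex, so that $g(x)=\max_ix_i$, and let the gains range over $[0,1]^d$. Subtracting $\frac12$ from every coordinate does not change the regret, so we may take $\V=[-\frac12,\frac12]^d$. The limit of $R_T/\sqrt T$ equals $1/\sqrt{2\pi}$, $\sqrt{8/(9\pi)}$ and $\sqrt{\pi/8}$ for $d=2,3,4$, respectively~\cite{Cov65,ABG17,BEZ20}.
\end{example}

\begin{example}[Finite function classes]\label{ex:finite}
Let $f_1,\dots,f_d$ be bounded functions on an arbitrary domain. Take $\K$ to be the simplex, and $\V$ to be the closure of the set of vectors $\pm(f_1(z),\dots,f_d(z))$. Then $\Rad_T$ is the unnormalized sequential Rademacher complexity of the class in the sense of~\cite{RST15}.
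\end{example}

\section{Dimension-free upper bounds via random time steps}\label{sec:upper}

The natural strategy suggested by the PDE is to play $\nabla U(n,x)$ when $n$ rounds remain. It treats one round as one unit of continuous time. We instead treat one round as the random time $\tau$ that a Brownian motion needs to travel a unit distance. This changes the strategy in two ways.

First, the gradient is averaged over time. Let
\begin{align*}
\rho(t):=\sum_{k=0}^\infty\exp\Big(-\frac{(2k+1)^2\pi^2t}{8}\Big),
\end{align*}
which is the density at the origin, at time $t$, of Brownian motion killed at $\tau$. Define
\begin{subequations}\label{eq:algorithm}
\begin{align}
p(s,x):=\frac{\int_0^s\rho(t)\,\nabla U(s-t,x)\,dt}{\int_0^s\rho(t)\,dt}\in\K.\label{eq:policy}
\end{align}
Second, the time grid is slightly stretched. Given $s_0\ge1$, we set
\begin{align}
s_{n+1}:=s_n+1+\frac{2}{3s_n}.\label{eq:grid}
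\end{align}
Writing $x_t:=x+v_1+\dots+v_t$, the learner plays
\begin{align}
p_t:=p(s_{T-t+1},x_{t-1})\qquad\text{for }t=1,\dots,T.\label{eq:play}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:upper}
Let $T\ge1$ and $s_0=3+\log(T+1)$. For every initial state $x$ and every sequence of gains, the regret~\eqref{eq:regret} of the algorithm~\eqref{eq:algorithm} is at most
\begin{align*}
U(T,x)+\cs\,\frac{\log(T+1)+2}{\sqrt T}.
\end{align*}
In particular, $R_T\le\cs\sqrt T\,\big(1+\frac{\log(T+1)+2}{T}\big)$.
\end{theorem}
\noindent We prove this theorem in Section~\ref{sec:proof-upper}.

Two features of the bound deserve comment. First, the relative error is the same for all games. The proof examines $U$ along one ray at a time, so neither the dimension nor the geometry of the two sets enters.

Second, the errors made in the last rounds are paid for in time rather than in regret. Since $U$ is convex in $\sqrt s$, Jensen's inequality replaces the random step $\tau$ by a deterministic step of length $1+O(1/s)$. The horizon is thereby extended by $O(\log T)$ in total. This extension is evaluated at the start of the game, where a unit of time is worth at most $\cs/(2\sqrt T)$.

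\section{Matching lower bounds via random signs}\label{sec:lower}

The adversary has a harder task. A control in Eq~\eqref{eq:U} may change direction arbitrarily fast, while a sign strategy must commit to one direction for a whole step. We first bound the price of this commitment when the number of rounds may fluctuate, and then remove the fluctuation.

\subsection{Guarantees at a random horizon}

For an integer $T\ge2$ and a sufficiently large universal constant $C_1$, define
\begin{align}
H:=C_1(d^3+\log T).\label{eq:H}
\end{align}

\begin{proposition}\label{prop:random}
For every $t\ge0$, there is a random non-negative integer $m$ with
\begin{align}
\E m\le t+H\qquad\text{and}\qquad\|m-t\|_2\le\sqrt t+H,\label{eq:m-moments}
\end{align}
such that for all $\theta\ge0$ and $x\in\R^d$,
\begin{align*}
\E\big[\big(\Sop^mU(\theta,\cdot)\big)(x)\big]\ge U(\theta+t,x)-\cs/T.
\end{align*}
\end{proposition}
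\noindent We prove this proposition in Section~\ref{sec:proof-random}.

Thus sign strategies match $t$ units of continuous control at an expected cost of $H$ extra rounds, however large $t$ is. However, $m$ fluctuates at scale $\sqrt t$. Reserving that many extra rounds would cost a constant amount of regret, which is more than we can afford.

\subsection{Guarantees at a fixed horizon}

Theorem~\ref{thm:upper} supplies the missing ingredient. It shows that the shortfall of a sign strategy, viewed as a function of the time that remains, is non-negative. This function is also semi-concave, and the two properties together force it to be flat wherever it is small. A strategy designed for one horizon is therefore almost as good for nearby horizons. By redesigning the strategy $O(\log T)$ times, we obtain the following result.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that, for all $T\ge2$ and $x\in\R^d$,
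\begin{align*}
\Rad_T(x)\ge U(T,x)-C\cs\Big(1+\frac{\vnorm{x}^2}{T}\Big)\frac{(d^3+\log T)\log T}{\sqrt T}.
\end{align*}
\end{theorem}
\noindent We prove this theorem in Section~\ref{sec:proof-lower}.

\subsection{Consequences and optimality}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with Eq~\eqref{eq:rad-le-regret} answers the question posed in the introduction.

\begin{corollary}\label{cor:main}
For all $T\ge2$, we have
\begin{align*}
-C\cs\frac{(d^3+\log T)\log T}{\sqrt T}\;\le\;\Rad_T-\cs\sqrt T\;\le\;R_T-\cs\sqrt T\;\le\;\cs\frac{\log(T+1)+2}{\sqrt T}.
\end{align*}
\end{corollary}

In Example~\ref{ex:experts}, every solution of the PDE now gives the regret of the discrete game up to a vanishing error. For instance, the minimax regret with four experts is $\sqrt{\pi T/8}+O(T^{-1/2}\log^2T)$. In Example~\ref{ex:finite}, the corollary gives the rate $T^{-1}\log^2T$ in the limit theorem of~\cite{Rok17}.

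The corollary also removes the loss in symmetrization. In a fixed game, $R_T-\Rad_T\to0$. Moreover, since $\cs=\lim_n\Rad_n/\sqrt n$, any estimate $\Rad_n\le b\sqrt n$ valid for all $n$ implies $R_T\le b\sqrt T+b(\log(T+1)+2)/\sqrt T$, whatever the dimension.

Two classical games show how far these bounds could be improved.

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[(a)] If $\K=[-1,1]$ and $\V=\{\pm1\}$, then $R_T=\Rad_T=\cs\sqrt T-\frac{(-1)^T\cs}{4\sqrt T}+O(T^{-3/2})$.
\item[(b)] If $\K=[-1,1]^d$, $\V=\{\pm e_1,\dots,\pm e_d\}$ and $d=4T$, then $R_T\le\cs\sqrt T-\frac{\cs d}{12\sqrt T}$.
\end{itemize}
\end{proposition}
\noindent The proof is given in Appendix~\ref{app:sharp}.

By part (a), which is Cover's game, errors of order $T^{-1/2}$ occur with both signs. By part (b), the lower bound cannot be dimension-free: the factor $d^3$ cannot be replaced by $d^{\,a}$ with $a<1$.

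\section{Proofs}\label{sec:proofs}

We prove the three main statements in the order in which they appeared.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

The proof rests on the following one-round inequality.

\begin{lemma}\label{lem:one-step}
Let $\theta\ge1$ and $s=\theta+1+\frac{2}{3\theta}$. For all $x\in\R^d$ and $v\in\V$,
\begin{align*}
U(\theta,x+v)-\ip{p(s,x)}{v}\le U(s,x)+17\cs e^{-s}.
\end{align*}
\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:proof-one-step}.

Fix $s_0\ge1$ and an integer $j\ge0$, and run the algorithm with horizon $j$. The grid~\eqref{eq:grid} satisfies $s_n\ge s_0+n\ge n+1$. Since $\frac{2}{3k}\le\log(1+\frac1k)$ for $k\ge1$, it follows that
\begin{align*}
s_j\le s_0+j+\log(j+1)\qquad\text{and}\qquad\sum_{n\ge1}17e^{-s_n}\le\frac{17e^{-s_0}}{e-1}\le10e^{-s_0}.
\end{align*}
Apply Lemma~\ref{lem:one-step} in round $t$ with $\theta=s_{j-t}$, and sum over $t$. As $U$ is non-decreasing in time, we obtain
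\begin{align}
U(s_0,x_j)-\sum_{t=1}^j\ip{p_t}{v_t}\le U\big(s_0+j+\log(j+1),x\big)+10\cs e^{-s_0}.\label{eq:telescoped}
\end{align}
Now take $j=T$ and $s_0=3+\log(T+1)$. The left-hand side bounds the regret from above, because $g\le U(s_0,\cdot)$. By Proposition~\ref{prop:basic}(b) and the inequality $10e^{-3}\le\frac12$, the right-hand side is at most
\begin{align*}
U(T,x)+\cs\frac{3+2\log(T+1)}{2\sqrt T}+\frac{\cs}{2(T+1)}\le U(T,x)+\cs\frac{\log(T+1)+2}{\sqrt T}.
\end{align*}
This proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:one-step}}\label{sec:proof-one-step}

Tanaka's formula gives $d|B_t|=\mathrm{sgn}(B_t)\,dB_t+dL_t$, where $L$ is the local time of $B$ at zero. The occupation time formula gives $\E L_{\tau\wedge t}=\int_0^t\rho$. Set $\sigma:=\tau\wedge s$ and $\ell:=\int_0^s\rho=\E|B_\sigma|$. Since $|B_\sigma|=1$ on the event $\{\tau\le s\}$, we have $0\le1-\ell\le\Prob(\tau>s)$.

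Let $U_\delta$ be as in Proposition~\ref{prop:basic}(e), and apply It\^o's formula to $U_\delta(s-t,x+|B_t|v)$. The $dt$-term is $\Lop_vU_\delta\le0$, and the $dB_t$-term has a bounded integrand. The measure $dL_t$ is carried by $\{t:B_t=0\}$, where the state equals $x$. Therefore
\begin{align*}
\E\big[U_\delta(s-\sigma,x+|B_\sigma|v)\big]\le U_\delta(s,x)+\int_0^s\rho(t)\ip{\nabla U_\delta(s-t,x)}{v}\,dt.
\end{align*}
Letting $\delta\to0$ and using dominated convergence yields
\begin{align*}
\E\big[U(s-\sigma,x+|B_\sigma|v)\big]\le U(s,x)+\ell\,\ip{p(s,x)}{v}.
\end{align*}
By Proposition~\ref{prop:basic}(a), replacing $|B_\sigma|$ by $1$ increases the left-hand side by at most $(1-\ell)g(v)$. In addition, $-\ip{p(s,x)}{v}\le g(-v)$. Hence
\begin{align}
\E\big[U((s-\tau)_+,x+v)\big]-\ip{p(s,x)}{v}-U(s,x)\le(1-\ell)\big\{g(v)+g(-v)\big\}\le\frac{\sqrt{2\pi}\,\cs e^{-s}}{\cos\sqrt2}\le17\cs e^{-s},\label{eq:random-step}
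\end{align}
where we used Proposition~\ref{prop:basic}(c), and Markov's inequality with Eq~\eqref{eq:tau}.

It remains to remove the randomness from the time argument. For every real $y$, we have
\begin{align*}
\sqrt{(1+y)_+}\ge1+\tfrac y2-\tfrac{y^2}2.
\end{align*}
Indeed, the right-hand side is negative for $y<-1$. For $y=u^2-1$ with $u\ge0$, the difference of the two sides is $\frac12u(u-1)^2(u+2)$. Put $a:=s-1\ge\theta$ and $y:=(1-\tau)/a$. Then Eq~\eqref{eq:tau} gives $\E\sqrt{(s-\tau)_+}\ge\sqrt a\,(1-\frac1{3a^2})\ge0$, so that
\begin{align*}
\Big(\E\sqrt{(s-\tau)_+}\Big)^2\ge a-\frac2{3a}\ge a-\frac{2}{3\theta}=\theta.
\end{align*}
By Proposition~\ref{prop:basic}(b) and Jensen's inequality, $\E[U((s-\tau)_+,x+v)]\ge U(\theta,x+v)$. Together with Eq~\eqref{eq:random-step}, this proves the lemma.

\subsection{Proof of Proposition~\ref{prop:random}}\label{sec:proof-random}

Choose $d$ vectors in $\V$ whose determinant has maximal absolute value; they form a barycentric spanner~\cite{AK08}. By Cramer's rule, every $v\in\V$ has coordinates in $[-1,1]$ in this basis. The claim is invariant under a linear change of variables, with the dual change applied to $\K$. We may therefore assume that
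\begin{align}
\{e_1,\dots,e_d\}\subset\V\subset[-1,1]^d.\label{eq:spanner}
\end{align}
For functions $\phi$ on $\R\times\R^d$, define
\begin{align*}
\Pop_v\phi(s,x):=\E\big[\phi(s-\tau,x+B_\tau v)\big]\qquad\text{and}\qquad\Gop_v\phi(s,x):=\E\int_0^\tau\phi(s-r,x+B_rv)\,dr.
\end{align*}
Since $\E\tau=1$, both operators are convolutions with probability measures. On smooth bounded functions with bounded derivatives, Dynkin's formula gives
\begin{align}
\Pop_v-I=\Gop_v\Lop_v=\Lop_v\Gop_v.\label{eq:dynkin}
\end{align}
Our plan is to find a single mollifier that remains non-negative when any one of the operators $\Gop_v$ is inverted. It is supplied by the next two lemmas.

\begin{lemma}\label{lem:kernel}
There is a universal constant $C_0$ with the following property. For every integer $q\ge4$, there is a smooth, even, bounded and positive probability density $k_q$ on $\R$ such that
\begin{align*}
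|k_q^{(j)}|\le k_q\quad\text{for all }j\ge0,\qquad\text{and}\qquad\int|y|^qk_q(y)\,dy\le(C_0q)^q.
\end{align*}
\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:proof-kernel}.

Let $q\ge4$ be the smallest integer with $16\sqrt{2\pi}\,C_0q\,2^{-q}\le1/T$, so that $q\le C\log T$. Take independent variables $\zeta_0,\dots,\zeta_d$ such that $\zeta_0/8$ has density $k_q$, and $\zeta_i/(4d)$ has density $k_4$ for $i\ge1$. Denote their joint density by $\kappa$, and write $\zeta:=(\zeta_1,\dots,\zeta_d)$. With $t_0:=16C_0q$, we have
\begin{align}
\omega\,\E(\zeta_0-t_0)_+\le\omega\,t_0^{1-q}\,\E|\zeta_0|^q\le\omega\,t_0\,2^{-q}\le\cs/T.\label{eq:tail}
\end{align}

\begin{lemma}\label{lem:division}
For every $v\in\V$, there is a smooth function $\kappa_v$ with $\Gop_v\kappa_v=\kappa$ and $0\le\kappa_v\le2\kappa$. All its partial derivatives are bounded by $2\kappa$ in absolute value.
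\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:proof-division}. We deduce the proposition in four steps.

\paragraph{Step 1: indexing the discrete values by continuous time.} Let $u_n:=\Sop^nU(\theta,\cdot)$. The operator $\Sop$ preserves convexity, as well as the inequality $u(x+z)\le u(x)+g(z)$. By Proposition~\ref{prop:basic}, every $u_n$ has both properties, and $u_n\le u_{n+1}\le u_n+\omega/2$. Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$, independent of $(\zeta_0,\zeta)$. For $s\in\R$, define
\begin{align*}
\nu(s):=\#\{k\ge0:\tau_1+\dots+\tau_k\le s\}\qquad\text{and}\qquad f(s,x):=\E\big[u_{\nu(s)}(x)\big].
\end{align*}
We will see in Step~4 that $\E\nu(s)\le s_++1$, so $f$ has at most linear growth.

If $s\ge0$, then $\nu(s)=1+\nu'(s-\tau_1)$, where $\nu'$ is a copy of $\nu$ independent of $\tau_1$. Since $u_{n+1}(x)\ge\frac12\{u_n(x+v)+u_n(x-v)\}$, and $B_\tau$ is a uniform sign independent of $\tau$, we get $f(s,x)\ge\Pop_vf(s,x)$. If $s<0$, then $f(s,\cdot)=u_0$ and $\Pop_vf(s,\cdot)\le u_1$. In both cases,
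\begin{align}
(\Pop_vf-f)(s,x)\le\tfrac\omega2\,\mathbf 1\{s<0\}\qquad\text{for all }v\in\V.\label{eq:discrete-super}
\end{align}

\paragraph{Step 2: from the discrete inequality to the differential inequality.} Set $w:=\kappa*f$. The derivatives of $\kappa$ and $\kappa_v$ are dominated by $2\kappa$, which has a finite first moment. Hence $w$ is smooth, and all convolutions below converge absolutely. By Lemma~\ref{lem:division} and Eq~\eqref{eq:dynkin},
\begin{align*}
\Lop_vw=(\Lop_v\Gop_v\kappa_v)*f=\big((\Pop_v-I)\kappa_v\big)*f=\kappa_v*(\Pop_vf-f).
\end{align*}
Since $0\le\kappa_v\le2\kappa$, Eq~\eqref{eq:discrete-super} implies that $\Lop_vw(s,x)\le\omega\,\Prob(\zeta_0>s)$ for all $v\in\V$.

Let $X_r=x+\int_0^rv_{r'}\,dB_{r'}$ be any controlled process. The gradient $\nabla w$ is bounded, so It\^o's formula for $w(t_0+t-r,X_r)$ and Eq~\eqref{eq:tail} give
\begin{align*}
\E\big[w(t_0,X_t)\big]\le w(t_0+t,x)+\omega\int_{t_0}^\infty\Prob(\zeta_0>s)\,ds\le w(t_0+t,x)+\cs/T.
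\end{align*}
Moreover, $f\ge u_0$ and $\E\zeta=0$, so Jensen's inequality gives $w(t_0,\cdot)\ge u_0=U(\theta,\cdot)$. Taking the supremum over controls and using Eq~\eqref{eq:dpp}, we arrive at
\begin{align}
U(\theta+t,x)\le\E\big[u_{\nu(t_0+t-\zeta_0)}(x-\zeta)\big]+\cs/T.\label{eq:smoothed}
\end{align}

\paragraph{Step 3: trading the spatial noise for extra rounds.} Fix $y\in\R$, and let $S$ be the sum of $k:=\lceil3y^2\rceil$ independent signs. We have $\E S^2=k$ and $\E S^4\le3k^2$, so H\"older's inequality gives $\E|S|\ge\sqrt{k/3}\ge|y|$. The function $a\mapsto u_n(x+ae_i)+u_n(x-ae_i)$ is even and convex, and $e_i\in\V$. Consequently,
\begin{align*}
\tfrac12\big\{u_n(x+ye_i)+u_n(x-ye_i)\big\}\le\E\big[u_n(x+Se_i)\big]\le u_{n+k}(x).
\end{align*}
We condition on $|\zeta_1|,\dots,|\zeta_d|$, and apply this bound to one coordinate at a time. This gives $\E[u_n(x-\zeta)]\le\E[u_{n+M}(x)]$ for every $n$, where $M:=\sum_{i=1}^d\lceil3\zeta_i^2\rceil$. By Eq~\eqref{eq:smoothed}, the inequality in the proposition holds with
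\begin{align*}
m:=\nu(t_0+t-\zeta_0)+M.
\end{align*}

\paragraph{Step 4: moments of the horizon.} For $s\ge0$, the variable $\nu(s)$ is the first index $k$ with $\tau_1+\dots+\tau_k>s$. Let $O$ be the overshoot. Realize the partial sums as the successive times at which one Brownian motion has moved by a unit distance. Then $O$ is the time needed after $s$ to leave an interval of length two, and the Markov property gives $\E O\le1$ and $\E O^2\le2$. Wald's two identities read
\begin{align*}
\E\nu(s)=s+\E O\qquad\text{and}\qquad\E\big(s+O-\nu(s)\big)^2=\tfrac23\E\nu(s).
\end{align*}
Thus $\E\nu(s)\le s_++1$ and $\|\nu(s)-s_+\|_2\le\sqrt{s_++1}+2$ for all real $s$.

Finally, $|(t_0+t-\zeta_0)_+-t|\le t_0+|\zeta_0|$, and Lemma~\ref{lem:kernel} gives $\|\zeta_0\|_2\le t_0$ and $\|M\|_2\le Cd^3$. Conditioning on $\zeta_0$, we conclude that
\begin{align*}
\E m\le t+2t_0+1+Cd^3\qquad\text{and}\qquad\|m-t\|_2\le\sqrt{t+2t_0+1}+2+2t_0+Cd^3.
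\end{align*}
Since $t_0\le C\log T$, Eq~\eqref{eq:m-moments} holds once $C_1$ is large enough. This proves the proposition.

\subsubsection{Proof of Lemma~\ref{lem:kernel}}\label{sec:proof-kernel}

Consider the even function
\begin{align*}
h(y):=\frac{y-\sin y}{y^3}=\frac14\int_{-1}^1(1-|u|)^2e^{iuy}\,du.
\end{align*}
It is continuous and positive, and $y^2h(y)\to1$ as $|y|\to\infty$. Hence $a_1\le(1+y^2)h(y)\le a_2$ for universal constants $0<a_1\le1\le a_2$.

For $j\ge1$, let $\psi_j(u):=u^j(1-|u|)_+^2$. This function is continuously differentiable and piecewise smooth on $\R$, with $|\psi_j|\le1$ and $|\psi_j''|\le(j+2)^2$. Integrating by parts twice yields
\begin{align*}
(1+y^2)|h^{(j)}(y)|\le\frac14\int_{-1}^1\big(|\psi_j|+|\psi_j''|\big)\le\frac{1+(j+2)^2}{2}\le5^j.
\end{align*}
Thus $|h^{(j)}|\le a_3^j\,h$ for all $j\ge0$, where $a_3:=5/a_1$. The Leibniz rule then gives $|(h^q)^{(j)}|\le(a_3q)^jh^q$. So the density $k_q(y)\propto h(y/(a_3q))^q$ satisfies the first claim. Its $q$-th absolute moment equals
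\begin{align*}
(a_3q)^q\,\frac{\int|y|^qh^q}{\int h^q}\le(a_3q)^q\,\frac{a_2^q\int(1+y^2)^{-q/2}\,dy}{2(a_1/2)^q}\le(C_0q)^q,
\end{align*}
where we restricted the integral in the denominator to $[-1,1]$.

\subsubsection{Proof of Lemma~\ref{lem:division}}\label{sec:proof-division}

For a multi-index $\alpha=(\alpha_0,\dots,\alpha_d)$, put $\varrho_\alpha:=8^{-\alpha_0}(4d)^{-(\alpha_1+\dots+\alpha_d)}$. Consider the Banach space of smooth functions on $\R^{1+d}$ with finite norm
\begin{align*}
\|\phi\|_*:=\sup_\alpha\sup_{z\in\R^{1+d}}\frac{|\partial^\alpha\phi(z)|}{\varrho_\alpha\,\kappa(z)}.
\end{align*}
Lemma~\ref{lem:kernel} shows that $\|\kappa\|_*=1$. Since $\kappa$ is bounded, every function in this space is the sum of its Taylor series about any point. For a shift $\eta\in\R^{1+d}$, bounding the series term by term gives
\begin{align*}
|\partial^\alpha\phi(z+\eta)-\partial^\alpha\phi(z)|\le\Big\{\exp\Big(\frac{|\eta_0|}8+\frac{|\eta_1|+\dots+|\eta_d|}{4d}\Big)-1\Big\}\varrho_\alpha\,\kappa(z)\,\|\phi\|_*.
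\end{align*}
The operator $\Gop_v$ averages over the shifts $\eta=(-r,B_rv)$ with $r\le\tau$. By Eq~\eqref{eq:spanner}, these satisfy $|\eta_1|+\dots+|\eta_d|\le d$. Using Eq~\eqref{eq:tau}, the operator norm of $\Gop_v-I$ is therefore at most
\begin{align*}
e^{1/4}\,\E\int_0^\tau e^{r/8}\,dr-1=8e^{1/4}\Big(\frac1{\cos(1/2)}-1\Big)-1<\frac12.
\end{align*}
Hence the series $\kappa_v:=\sum_{j\ge0}(I-\Gop_v)^j\kappa$ converges, solves $\Gop_v\kappa_v=\kappa$, and satisfies $\|\kappa_v-\kappa\|_*\le1$. In particular, $|\kappa_v-\kappa|\le\kappa$ and $\|\kappa_v\|_*\le2$, as required.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Fix $T$ and $x$, and define
\begin{align*}
F(s):=U(s,x),\qquad A:=\frac{\cs}{\sqrt T}\Big(1+\frac{4\vnorm{x}^2}{T}\Big),\qquad\lambda(j):=3+\log T+\log(j+1).
\end{align*}
By enlarging $C_1$ in Eq~\eqref{eq:H}, we may assume that $H\ge\lambda(T)+1$ and $H\ge4\log T$. We must show that $F(T)-\Rad_T(x)\le CAH\log T$. By convexity, $\Rad_j(x)$ is non-decreasing in $j$, so that $F(T)-\Rad_T(x)\le F(T)-g(x)\le\cs\sqrt T\le AT$. It therefore suffices to treat the case $\cs>0$ and $T\ge64H$.

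For a sign strategy $Y$ of any length $j$ from $x$, define its \emph{deficit} at $\theta\ge0$ as
\begin{align}
D_Y(\theta):=\frac1A\Big\{F\big(\theta+j+\lambda(j)\big)+\frac{\cs}{2T}-\E\big[U(\theta,Y)\big]\Big\}.\label{eq:deficit}
\end{align}
This quantity is non-negative. To see this, apply Eq~\eqref{eq:telescoped} to the gains $\varepsilon_tv_t$ with $s_0=\theta+3+\log T$, take expectations, and use $U(\theta,\cdot)\le U(s_0,\cdot)$.

We need two properties of the deficit. The first says that it is insensitive to the remaining time. The second extends a strategy by a constant fraction of the remaining rounds.

\begin{lemma}\label{lem:lipschitz}
If $Y$ has length at least $T/4$, then $|\sqrt{D_Y(\theta)}-\sqrt{D_Y(\theta')}|\le|\sqrt\theta-\sqrt{\theta'}|$ for all $\theta,\theta'\ge0$.
\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:proof-lipschitz}.

\begin{lemma}\label{lem:extend}
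Let $Y$ be a sign strategy of length $T-s$, where $s\ge64H$. There are an integer $s'\in[s/4,3s/4]$ and a sign strategy $Y'$ of length $T-s'$ such that
\begin{align*}
\sqrt{D_{Y'}(s')}\le e^{17H/s}\Big\{\sqrt{D_Y(s)+2H}+1+H\sqrt{2/s}\Big\}.
\end{align*}
\end{lemma}
\noindent This lemma is proved in Section~\ref{sec:proof-extend}.

Start from the empty strategy $Y_0=x$, with $T_0=T$ rounds remaining. Proposition~\ref{prop:basic}(b) gives $D_{Y_0}(T)\le(\lambda(0)+1)/2\le H$. Apply Lemma~\ref{lem:extend} repeatedly to obtain strategies $Y_i$ of length $T-T_i$, and stop at the first index $n\ge1$ with $T_n<64H$. Since $1\le T_{i+1}\le\frac34T_i$, we have
\begin{align*}
n\le4\log T\le H,\qquad\sum_{i<n}\frac1{T_i}\le\frac1{16H},\qquad\sum_{i<n}\frac1{\sqrt{T_i}}\le\frac1{\sqrt H}.
\end{align*}
Note that $\sqrt{(a+b)^2+2H}\le\sqrt{a^2+2H}+b$ for $a,b\ge0$. Induction on $i$ therefore yields
\begin{align*}
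\sqrt{D_{Y_n}(T_n)}\le e^{17/16}\Big\{\sqrt{(2n+1)H}+n+\sqrt{2H}\Big\}\le C\sqrt{H\log T}.
\end{align*}
The strategy $Y_n$ has length at least $T/4$, so Lemma~\ref{lem:lipschitz} gives
\begin{align*}
D_{Y_n}(0)\le\Big(\sqrt{D_{Y_n}(T_n)}+\sqrt{T_n}\Big)^2\le CH\log T.
\end{align*}
Finally, by Eq~\eqref{eq:deficit} and Proposition~\ref{prop:basic}(b),
\begin{align*}
\Rad_T(x)\ge\E\big[g(Y_n)\big]\ge F(T-T_n)-A\,D_{Y_n}(0)\ge F(T)-A\,T_n-CAH\log T.
\end{align*}
Since $T_n<64H$, this proves the theorem.

\subsubsection{Proof of Lemma~\ref{lem:lipschitz}}\label{sec:proof-lipschitz}

Write $\varphi(y):=U(1,yx)$, so that $F(s)=\sqrt s\,\varphi(s^{-1/2})$. By Proposition~\ref{prop:basic}(d), the derivative $F'$ is locally Lipschitz on $(0,\infty)$. Differentiating twice and using Proposition~\ref{prop:basic}(b), we find that, almost everywhere,
\begin{align}
0\le F'(s)\le\frac{\cs}{2\sqrt s}\qquad\text{and}\qquad F''(s)=-\frac{F'(s)}{2s}+\frac{\varphi''(s^{-1/2})}{4s^{5/2}}\le\frac{\cs\vnorm{x}^2}{4s^{5/2}}.\label{eq:F-derivatives}
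\end{align}
Let $j$ be the length of $Y$, and put $J:=j+\lambda(j)\ge T/4$. Then
\begin{align*}
\frac{d^2}{dr^2}F(r^2+J)=2F'(r^2+J)+4r^2F''(r^2+J)\le\frac{2\cs}{\sqrt T}+\frac{8\cs\vnorm{x}^2}{T^{3/2}}=2A.
\end{align*}
On the other hand, $r\mapsto\E[U(r^2,Y)]$ is convex on $\R$. Thus, for $\psi(r):=D_Y(r^2)$, the function $\psi(r)-r^2$ is concave on $\R$. At each point $r$, there is accordingly a number $b$ such that
\begin{align*}
0\le\psi(r+y)\le\psi(r)+by+y^2\qquad\text{for all }y\in\R.
\end{align*}
A non-negative quadratic has non-positive discriminant, so $|b|\le2\sqrt{\psi(r)}$. It follows that $\psi(r+y)\le(\sqrt{\psi(r)}+|y|)^2$, which is the claim.

\subsubsection{Proof of Lemma~\ref{lem:extend}}\label{sec:proof-extend}

We first record the bound
\begin{align}
F(\sigma)\le F(T)+F'(T)(\sigma-T)+\frac AT(\sigma-T)^2\quad\text{for all }\sigma\ge0,\qquad\text{where }0\le F'(T)\le\frac A2.\label{eq:F-quadratic}
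\end{align}
For $\sigma\ge T/4$, it holds because Eq~\eqref{eq:F-derivatives} gives $F''\le2A/T$ on that range. For $\sigma<T/4$, it holds because $F(\sigma)\le F(T)$, and the last two terms have a non-negative sum.

Let $j:=T-s$, and let $m$ be given by Proposition~\ref{prop:random} with $t=s/2$, independently of all signs. For each integer $k\ge0$, let $Y^k$ be the extension of $Y$ by $k$ rounds that maximizes $\E[U(s/2,Y^k)]$. Applying the proposition with $\theta=s/2$ at each of the finitely many values of $Y$ gives
\begin{align}
\E\big[U(s/2,Y^m)\big]\ge\E\big[U(s,Y)\big]-\cs/T\ge\E\big[U(s,Y)\big]-A.\label{eq:block-value}
\end{align}

In the deficit $D_{Y^m}(s/2)$, which is a function of $m$, the argument of $F$ is
\begin{align*}
\sigma:=T+(m-s/2)+\lambda(j+m).
\end{align*}
Since $s\ge64H$, Eq~\eqref{eq:m-moments} implies $\|m\|_2\le T$. We also have $0\le\lambda(j+m)\le\lambda(T)+m/T$, so that $\|\lambda(j+m)\|_2\le H$. Using Eq~\eqref{eq:m-moments} again,
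\begin{align*}
\E\sigma-T\le2H\qquad\text{and}\qquad\E(\sigma-T)^2\le\big(\sqrt{s/2}+2H\big)^2\le s+8H^2\le T(1+H/8).
\end{align*}
By Eq~\eqref{eq:F-quadratic}, we get $\E F(\sigma)\le F(T)+A(1+9H/8)$. We combine this with Eq~\eqref{eq:block-value} and the inequality $F(T)\le F(T+\lambda(j))$ to obtain
\begin{align}
\E\big[D_{Y^m}(s/2)\big]\le D_Y(s)+2+9H/8\le D_Y(s)+2H.\label{eq:block-deficit}
\end{align}

It remains to select one value of $m$. By Chebyshev's inequality, the event $\mathcal E:=\{|m-s/2|\le s/4\}$ satisfies
\begin{align*}
\Prob(\mathcal E^c)\le\frac{16(s+2H^2)}{s^2}\le\frac{17H}{s}\le\frac12,\qquad\text{and hence}\qquad\Prob(\mathcal E)^{-1/2}\le e^{17H/s}.
\end{align*}
On $\mathcal E$, the strategy $Y^m$ has length at least $j+s/4\ge T/4$, so Lemma~\ref{lem:lipschitz} gives
\begin{align*}
\sqrt{D_{Y^m}(s-m)}\le\sqrt{D_{Y^m}(s/2)}+\frac{|m-s/2|}{\sqrt{s/2}}.
\end{align*}
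Deficits are non-negative for every value of $m$. Minkowski's inequality, together with Eqs~\eqref{eq:m-moments} and~\eqref{eq:block-deficit}, therefore yields
\begin{align*}
\Big\|\mathbf 1_{\mathcal E}\sqrt{D_{Y^m}(s-m)}\Big\|_2\le\sqrt{D_Y(s)+2H}+1+H\sqrt{2/s}.
\end{align*}
For at least one integer $k\in[s/4,3s/4]$, the quantity $\sqrt{D_{Y^k}(s-k)}$ is at most $\Prob(\mathcal E)^{-1/2}$ times the right-hand side. The lemma holds with $Y':=Y^k$ and $s':=s-k$.

\section{Discussion and future work}\label{sec:discussion}

We have shown that a single constant, defined in continuous time, determines the minimax regret of a symmetric online linear game up to $O(T^{-1/2}\log^2T)$. The upper bound is dimension-free, and the lower bound needs only random signs. Several questions remain open.

\begin{itemize}
\item The exponent of $T$ is sharp, but we have not determined the logarithmic factors. The upper bound has one, the lower bound has two, and Cover's game has none. We do not know whether any game requires one.
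\item The worst-case exponent of $d$ in Theorem~\ref{thm:lower} lies between $1$ and $3$. For prediction with expert advice, a poly-logarithmic dependence may be possible.
\item The algorithm~\eqref{eq:algorithm} requires $\nabla U$, and we make no claim that it can be computed efficiently in high dimension. It would be useful to know how accurately the PDE must be solved for the guarantee of Theorem~\ref{thm:upper} to survive.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

By Brownian scaling, $U(s,x)=\sup_Z\E[g(x+\sqrt sZ)]$, where $Z$ ranges over the integrals $\int_0^1v_t\,dB_t$. Part (a) follows, because $g$ is convex, positively homogeneous and subadditive.

The family of variables $Z$ is closed under negation, so $U(r^2,x)=\sup_Z\E[g(x+rZ)]$ for all real $r$. This function is even and convex in $r$, and hence non-decreasing for $r\ge0$. For $r'\ge r\ge0$, we have $g(x+r'Z)\le g(x+rZ)+(r'-r)g(Z)$ and $\E g(Z)\le\cs$. This proves part (b). Part (c) follows from $\cs\ge\E[g(B_1v)]=(g(v)+g(-v))/\sqrt{2\pi}$.

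For the remaining parts, let $(\xi_0,\xi)$ have a smooth density with compact support in $(0,1)\times\R^d$, and define
\begin{align*}
U_\delta(s,x):=\E\big[U(s+\delta\xi_0,x+\delta\xi)\big].
\end{align*}
This function is smooth and convex in $x$. It converges to $U$ uniformly, since $U$ is uniformly continuous by parts (a) and (b). Part (a) gives $\ip{\nabla U_\delta}{z}\le g(z)$ for all $z$, which means that $\nabla U_\delta\in\K$. Using a constant control in Eq~\eqref{eq:dpp} and averaging, we get $U_\delta(s+t,x)\ge\E[U_\delta(s,x+B_tv)]$. Differentiating at $t=0$ shows that $\Lop_vU_\delta\le0$.

Part (b) now implies that $v^\top\nabla^2U_\delta(1,x)\,v\le2\partial_sU_\delta(1,x)\le\cs$ for all $v\in\V$. The Hessian is positive semi-definite, so this bound extends to the convex hull of $\V$. That is,
\begin{align*}
0\le z^\top\nabla^2U_\delta(1,x)\,z\le\cs\vnorm{z}^2\qquad\text{for all }x,z\in\R^d.
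\end{align*}
Letting $\delta\to0$, we see that $U(1,\cdot)$ has a Lipschitz gradient with values in $\K$, and that it obeys the bound stated in part (d). Finally, $\nabla U(s,x)=\nabla U(1,x/\sqrt s)$ is continuous for $s>0$, and therefore $\nabla U_\delta\to\nabla U$ there. This proves parts (d) and (e).

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In part (a), every controlled process is a Brownian motion, so $\cs=\E|B_1|=\sqrt{2/\pi}$. By induction, $R_n$ is $1$-Lipschitz. The decision $p=\frac12\{R_n(x+1)-R_n(x-1)\}$ is then feasible in Eq~\eqref{eq:bellman}, and it equalizes the two outcomes. Hence $R_{n+1}=\Sop R_n$, and $R_T=\Rad_T=\E|\varepsilon_1+\dots+\varepsilon_T|$. For $T\in\{2k-1,2k\}$, this expectation equals
\begin{align*}
2k\binom{2k}{k}4^{-k}=\cs\sqrt{2k}\,\Big(1-\frac1{8k}+O(k^{-2})\Big),
\end{align*}
by Stirling's formula. Expanding in $T$ gives the claim.

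In part (b), we have $g=\|\cdot\|_1$. Using each direction $e_i$ for time $1/d$ shows that $\cs\ge\sqrt{2d/\pi}$, while the constant decision $p_t=0$ shows that $R_T\le T$. When $d=4T$, we obtain $R_T\le\sqrt{\pi/8}\,\cs\sqrt T\le\frac23\cs\sqrt T$. The claim follows, since $\frac13\sqrt T=d/(12\sqrt T)$.

\end{document}
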